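# Solving Separable Convex Programs of Bounded Treewidth in O(n log(1/ε)) Operations, with Applications to Dial-a-Ride Scheduling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing $\sum_{j=1}^n C_j(x_j)$ subject to $\sum_j A_jx_j=0$ and $x_j\in[-1,1]^{d_j}$. The dimensions $d_j$ are bounded by a constant, and each $C_j$ is an arbitrary convex function with values in $[0,1]$, known only through evaluations. Ahuja and Orlin showed that under chain constraints, constant work per variable yields one more bit of the solution. We prove that the same rate, with accuracy measured in the objective, is attainable for every constraint system of bounded treewidth. Given a tree decomposition of width $k$ with $O(n)$ bags, our deterministic algorithm finds a feasible solution within $\varepsilon n$ of optimal using $O(n\log(1/\varepsilon))$ evaluations and $O(k^2n\log(1/\varepsilon))$ unit-cost arithmetic operations. The evaluation bound holds for constraints of any width, and no randomized algorithm improves its order. For fixed $k$ the running time is therefore optimal. The earlier near-linear algorithms for this class are randomized and lose polylogarithmic factors. We also obtain deterministic algorithms with a single logarithmic factor for linear programs of bounded treewidth with a known inner radius, and for convex cost flows of bounded treewidth and dial-a-ride scheduling with ride times, when costs are integers and the vehicle capacity is fixed.

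## 1. INTRODUCTION

The subject of this paper is the *linked convex problem*:

$$\text{Minimize } \sum_{j=1}^n C_j(x_j) \tag{1a}$$

subject to

$$\sum_{j=1}^n A_jx_j=0,\qquad x_j\in[-1,1]^{d_j}\quad (j=1,\dots,n). \tag{1b}$$

We call $x_j$ a *block*. Each block has dimension at most a constant $d$, the $A_j$ are real matrices, and each $C_j$ is convex with values in $[0,1]$. We assume neither smoothness nor a formula for $C_j$. Let $z^*$ be the infimum of (1). A feasible solution is *ε-optimal* if its cost is at most $z^*+\varepsilon n$. Nonzero right-hand sides, general convex domains and integer variables are treated in Section 7.

Ahuja and Orlin [1998] minimized a separable convex function subject to $x_1\le\dots\le x_n$ over integers of magnitude at most $U$. Their scaling algorithm takes $O(n\log U)$ time, which is the cost of $n$ unrelated binary searches. In this sense the chain constraints cost nothing. Their method depends on the fact that the variables exceeding a threshold are determined by the marginal costs at that threshold. Total variation penalties share this property (see Kolmogorov, Pock and Rolinek [2016]), but it is easily lost. In their own dial-a-ride application, it fails once the ride time of a customer is bounded. We ask whether the running time survives when the threshold property does not.

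The closest earlier result is due to Dong, Lee and Ye [2021]. They gave a randomized interior point method that runs in near-linear expected time when the constraints have bounded treewidth and the blocks lie in convex sets described by membership tests. Gu and Song [2022] and Dong et al. [2024] improved the dependence on the width for linear programs, and Dong and Ye [2023] did so for minimum cost flows. These methods detect the coordinates that need attention by random sketching, and their running times contain several logarithmic factors. For sums of convex terms with an arbitrary pattern, Dong et al. [2022] obtained a near-linear number of subgradient calls, with polynomial running time.

We show that for bounded width the complexity of (1) is $\Theta(n\log(1/\varepsilon))$, and that a deterministic algorithm attains it. A generic algorithm first achieves $O(n\log(1/\varepsilon))$ evaluations for arbitrary matrices $A_j$. An improved version needs only $O(k^2n\log(1/\varepsilon))$ operations when a decomposition of width $k$ is given. Neither bound depends on the entries or the conditioning of the matrices. Figure 1 compares the consequences with earlier bounds.

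| Problem | Studied by | Earlier bound | Our bound |
|---|---|---|---|
| Sum of convex terms, bounded treewidth | Dong, Lee and Ye [2021] | $\tilde O(n\log\frac1\varepsilon)$, randomized | $\Theta(n\log\frac1\varepsilon)$ |
| Sum of convex terms, any pattern (oracle calls only) | Dong et al. [2022] | $O(n\log\frac n\varepsilon)$ subgradients | $\Theta(n\log\frac1\varepsilon)$ values |
| Linear cost over convex sets, bounded width | Dong, Lee and Ye [2021] | $\tilde O(n\log\frac R\rho\log\frac R{\rho\varepsilon})$, randomized | $O(n\log\frac{nR}{\rho\varepsilon})$ |
| Linear program, bounded width | Dong, Lee and Ye [2021]; Gu and Song [2022] | $\tilde O(n\log\frac R{\rho\varepsilon})$, randomized | $O(n\log\frac{nR}{\rho\varepsilon})$ |

**Figure 1.** Bounds for fixed block dimension and, where relevant, a given decomposition of fixed width. Here $R$ and $\rho$ are the diameter and inner radius of Section 7, and $\tilde O$ hides polylogarithmic factors. All our upper bounds are deterministic.

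The algorithm follows a central path through a hierarchy of clusters of blocks. Each cluster shows its parent a small explicit model, and consults its own children only after moving a prescribed distance. The main obstacle is that replacing a model normally makes its gradient jump by more than the parent can tolerate. We add a compactly supported correction that cancels the jump and vanishes before the next replacement. The distances moved by the children then satisfy an almost exact Euclidean inequality, and the work decreases geometrically up the hierarchy.

Several ingredients are borrowed. Counting lazy updates by path length goes back to Karmarkar [1984] and underlies the method of Cohen, Lee and Song [2019]. Elimination along a hierarchy is nested dissection (Lipton, Rose and Tarjan [1979]). We smooth each block with the conjugate of the entropic barrier of Bubeck and Eldan [2015]. Matching gradients between models is familiar from multigrid optimization (Nash [2000]). What is new, to our knowledge, is the recursion with vanishing corrections and its analysis.

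Our results have three limitations. We count arithmetic operations and make no claim about bit complexity. The constants are very large and grow at least exponentially with $d$. Finally, our exact integer bounds contain the logarithm of the largest cost, so they do not supersede the bound of Ahuja and Orlin for plain chains.

## 2. APPLICATIONS

We describe two settings in which the variables are still arranged along a line but the threshold property fails.

### 2.1 Dial-a-Ride Transit with Ride Times

A vehicle with $S$ seats visits stops $1,\dots,n$ in a fixed order, at integer times $x_j$ with $|x_j|\le U$. Travel imposes $x_{j+1}-x_j\ge t_j$, and each stop has a convex penalty for inconvenient service. This is the model of Ahuja and Orlin [1998]. In practice a customer who boards at stop $p$ and leaves at stop $q$ also cares about the ride time $x_q-x_p$, and the operator cares about waiting and about the duration $x_n-x_1$. We allow bounds and a convex cost on each of these differences.

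Firat and Woeginger [2011] test the feasibility of a route with ride-time bounds in linear time, and Vidal et al. [2015] survey such timing problems. The optimization problem is a convex cost dual network flow problem, which the algorithm of Ahuja, Hochbaum and Orlin [2003] solves in $O(n^2\log n\log(nU))$ time.

For each leg $(j,j+1)$, form a bag containing the stops $1$, $j$ and $j+1$ and the boarding stops of all customers then on board. These bags form a path decomposition, and each has at most $S+3$ elements. If the costs are integers of magnitude at most $M$, Theorem 7 gives an optimal schedule in $O(S^2n\log(nMU))$ time.

### 2.2 Regression and Multistage Planning

Trend filtering minimizes $\sum_j C_j(x_j)+\lambda\sum_j|x_{j-1}-2x_j+x_{j+1}|$, where the $C_j$ are convex losses. A multistage planning problem minimizes $\sum_j f_j(x_j,x_{j+1})$, where the states $x_j$ have fixed dimension and the transition costs $f_j$ are convex. Both are sums of convex terms of bounded treewidth. When the variables lie in a box and the terms are scaled to $[0,1]$, Theorem 5 solves both to error $\varepsilon n$ in $O(n\log(1/\varepsilon))$ time.

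## 3. PRELIMINARIES

This section fixes the model of computation and collects the facts we need about single blocks and groups of blocks.

### Assumptions

**Assumption 1.** Each $C_j$ is convex with values in $[0,1]$, and $0\le d_j\le d$. Constants hidden by $O(\cdot)$ depend only on $d$. Also $n\ge2$ and $0<\varepsilon\le1/2$.

**Assumption 2.** A *test*, which decides for given $z$ and $h$ whether $C_j(z)\le h$, takes $O(1)$ time. So do arithmetic operations, comparisons, square roots and floors.

One evaluation answers a test. Our algorithms use only tests, while our lower bound allows evaluations.

For a positive definite matrix $H$, let $\|v\|_H=(v^THv)^{1/2}$ and $\|w\|_H^*=(w^TH^{-1}w)^{1/2}$. We write $H\preceq H'$ when $H'-H$ is positive semidefinite.

### Layouts

A row of (1b) *meets* block $j$ if it is nonzero in $A_j$. A *layout of width* $k\ge1$ is a tree on the blocks, of maximum degree at most three, with two properties. Each block is met by at most $k$ rows. For each edge of the tree, at most $k$ rows meet blocks on both sides of it.

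Join two rows when they meet a common block, and suppose this graph has a tree decomposition with $O(n)$ bags of size at most $k$. The rows meeting a block form a clique and hence lie in some bag. Attach the block to that bag as a leaf, split bags of large degree into copies, and regard every bag as a block of dimension zero. This gives a layout of width $k$ with $O(n)$ blocks. It is therefore enough to work with layouts.

### Smoothing a Single Block

Let $K_j=\{(z,-h): z\in[-1,1]^{d_j},\ h\ge C_j(z)\}$. For $\theta=(\xi,\tau)$ in the half-space $\tau>0$, define

$$\Lambda_j(\theta)=\log\int_{K_j}e^{\theta\cdot w}\,dw .$$

We omit $j$ when it is clear, and write $\|\cdot\|_\theta$ for the norm of $\nabla^2\Lambda(\theta)$. The gradient and Hessian of $\Lambda$ are the mean and covariance of the log-concave density proportional to $e^{\theta\cdot w}$ on $K$.

A centered real log-concave random variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ (Bubeck and Eldan [2015]). Moreover $\Lambda\to\infty$ as $\tau\downarrow0$. Thus $\Lambda$ is self-concordant, and the standard theory (Nesterov [2004], Section 4.1) gives the following.

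**Property 1.** *Suppose $t=\|\theta'-\theta\|_\theta<1$.*

*(a) The point $\theta'$ is in the half-space, and $(1-t)^2\nabla^2\Lambda(\theta)\preceq\nabla^2\Lambda(\theta')\preceq(1-t)^{-2}\nabla^2\Lambda(\theta)$.*

*(b) $\|\nabla\Lambda(\theta')-\nabla\Lambda(\theta)-\nabla^2\Lambda(\theta)(\theta'-\theta)\|_\theta^*\le t^2/(1-t)$.*

*(c) If $\|w-\nabla\Lambda(\theta)\|_\theta^*<1$, then $w$ is a value of $\nabla\Lambda$, and hence $w\in K$.*

The next two inequalities are also known (Fradelizi, Madiman and Wang [2016]; Kalai and Vempala [2006]). The proof is short.

**Lemma 1.** *We have $\|\theta\|_\theta^2\le d+1$, and $\theta\cdot w\le\theta\cdot\nabla\Lambda(\theta)+d+1$ for all $w\in K$.*

**Proof.** The set $\{(w,t):t>0,\ w\in tK\}$ is convex. By the theorem of Prékopa [1973] on marginals, $\int_{tK}e^{\theta\cdot w}dw=t^{d_j+1}e^{\Lambda(t\theta)}$ is log-concave in $t$. Therefore $\theta^T\nabla^2\Lambda(t\theta)\theta\le(d+1)/t^2$. Setting $t=1$ gives the first claim. Integrating over $t\ge1$ gives the second, since $\theta\cdot\nabla\Lambda(t\theta)$ tends to $\sup_{w\in K}\theta\cdot w$. ■

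Let $\zeta>0$ be a constant, to be fixed in Section 4. A pair $(g,H)$ is an *estimate at* $\theta$ if

$$\|g-\nabla\Lambda(\theta)\|_\theta^*\le\zeta\quad\text{and}\quad(1-\zeta)\nabla^2\Lambda(\theta)\preceq H\preceq(1+\zeta)\nabla^2\Lambda(\theta).$$

The following lemma is proved in the Appendix.

**Lemma 2.** *(a) For some $\tau_0\in(0,1]$ depending only on $d$ and $\zeta$, the pair $g=(0,-1/\tau_0)$, $H=\mathrm{diag}(\frac13,\dots,\frac13,\tau_0^{-2})$ is an estimate at $(0,\tau_0)$.*

*(b) Given $\theta$, $\hat g$ and $\hat H$ with $\|\hat g-\nabla\Lambda(\theta)\|^*_{\hat H}\le1$ and $\hat H/2\preceq\nabla^2\Lambda(\theta)\preceq2\hat H$, an estimate at $\theta$ can be computed deterministically with $O(1)$ tests and operations.*

### Subproblems

A *hierarchy* is a sequence of successively coarser partitions of the blocks, indexed by levels $0,\dots,L$ with $L\ge1$. The parts are called *clusters*. Level 0 consists of the single blocks, or *leaves*, and level $L$ consists of one cluster, the *root*. The *children* of a cluster are the clusters one level lower that it contains.

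Let $y$ be a vector of multipliers, one for each row. For each cluster $X$ we define a set of rows $\partial X$, a space $E_X$, and a linear map $P_X(y,\tau)\in E_X$. For a leaf $j$, let $\partial j$ consist of the rows meeting $j$, and put

$$E_j=\mathbb R^{d_j+1},\qquad P_j(y,\tau)=(A_j^Ty,\tau).$$

For any other cluster $X$, let $\partial X$ consist of the rows meeting both $X$ and its complement. Let $\bar P_X(y,\tau)=(P_Y(y,\tau))_Y$, where $Y$ ranges over the children of $X$, and put

$$V_X=\text{range of }\bar P_X,\qquad N_X=\{\bar P_X(y,0): y=0\text{ on }\partial X\},\qquad E_X=V_X/N_X.$$

Let $\pi:V_X\to E_X$ be the quotient map, and let $P_X=\pi\bar P_X$. We fix bases in all these spaces.

By construction, $P_X$ depends only on $\tau$ and on the multipliers in $\partial X$. By induction, $\tau$ is a well-defined linear function on each $E_X$. Since the root has $\partial X=\emptyset$, we identify its space with the $\tau$-axis.

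**Lemma 3.** *Suppose vectors $\theta_X\in E_X$ satisfy $(\theta_Y)_Y\in V_X$ and $\pi((\theta_Y)_Y)=\theta_X$ for every nonleaf $X$. Let $\tau=\theta_{\rm root}$. Then there is a $y$ with $\theta_j=(A_j^Ty,\tau)$ for all leaves $j$.*

**Proof.** Suppose that $P_X(y,\tau)=\theta_X$ for all $X$ on some level $\ell\ge1$, as is true on level $L$. For each such $X$, the vector $(\theta_Y)_Y-\bar P_X(y,\tau)$ lies in $N_X$. It therefore equals $\bar P_X(y^X,0)$ for some $y^X$ vanishing on $\partial X$. Rows that do not meet $X$ have no effect on $\bar P_X$, so we may take $y^X$ to be supported on rows that meet $X$ and nothing else. Then $y+\sum_Xy^X$ has the required property on level $\ell-1$. ■

### Elimination

Let $X$ be a nonleaf. Let $p$ be a linear function and $Q$ a positive definite form on $\bigoplus_YE_Y$. For $\Delta\in E_X$, let $J\Delta$ be the vector $v\in V_X$ of least $Q$-norm with $\pi v=\Delta$. Let $m\in N_X$ be the vector for which $p+Qm$ vanishes on $N_X$. Put

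$$g=J^Tp,\qquad H=J^TQJ.$$

We say that $g,H,J,m$ are obtained from $(p,Q)$ by *elimination*. The matrix $H$ is a Schur complement, and $m$ is a Newton step for the multipliers interior to $X$.

**Lemma 4.** *(a) The vector $s=J\Delta+m$ satisfies $\pi s=\Delta$, $\|s\|_Q^2=\|\Delta\|_H^2+\|m\|_Q^2$, and*

$$(p+Qs)\cdot v=(g+H\Delta)\cdot\pi v\quad\text{for all }v\in V_X.$$

*(b) If $|p\cdot v-\hat g\cdot\pi v|\le\delta\|v\|_Q$ for all $v\in V_X$, then $\|m\|_Q\le\delta$ and $\|g-\hat g\|_H^*\le\delta$.*

**Proof.** The range of $J$ is the $Q$-orthogonal complement of $N_X$ in $V_X$. This gives the norm identity, and the last identity in (a) follows by checking it on each of these two subspaces. For (b), first take $v=m$, for which $p\cdot m=-\|m\|_Q^2$. Then take $v=J\Delta$ for arbitrary $\Delta$. ■

## 4. PROPERTIES OF GOOD CLUSTERS

We now describe what a cluster stores, state an invariant, and show that the invariant certifies near-optimality. We use the constants

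$$\kappa=504,\quad \alpha=\frac1{18\kappa},\quad \eta_\ell=\frac{2^{-\ell}}{100},\quad r_\ell=\frac{\eta_0\,\alpha^\ell}{30\kappa},\quad \delta_\ell=\frac{\eta_\ell r_\ell}{\kappa},\quad \zeta=r_0^2 .$$

Note that $\sum_\ell\eta_\ell\le0.02$ and $\delta_0=30r_0^2$. Since $r_0<10^{-6}$, Property 1 has the following consequence.

**Property 2.** *Let $(g,H)$ be an estimate at $a$, and let $\|\theta-a\|_H\le2r_0$. Then $\theta$ is in the half-space, $\|\theta-a\|_a\le3r_0$, and $\|g-\nabla\Lambda(\theta)\|_H^*\le5r_0$. The norms defined by $H$, by $\nabla^2\Lambda(a)$, by $\nabla^2\Lambda(\theta)$ and by any estimate at $\theta$ agree within a factor of $1.01$.*

### Models

A cluster on level $\ell$ stores a *current point* $u$, an *anchor* $a$, a linear function $g$, a positive definite form $H$, and a *correction* $e$. Its *model* is

$$\Phi(v)=g\cdot(v-a)+\tfrac12\|v-a\|_H^2+e\cdot(v-a)\,\max\Big\{0,\,1-\frac{\|v-a\|_H^2}{r_\ell^2}\Big\}^4. \tag{2}$$

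**Lemma 5.** *Suppose $\|e\|_H^*\le\delta_\ell$.*

*(a) $\nabla\Phi(a)=g+e$, and $\nabla\Phi(v)=g+H(v-a)$ whenever $\|v-a\|_H\ge r_\ell$.*

*(b) $(1-\eta_\ell)H\preceq\nabla^2\Phi(v)\preceq(1+\eta_\ell)H$ for all $v$.*

*(c) $\|\nabla\Phi(v+s)-\nabla\Phi(v)-\nabla^2\Phi(v)s\|_H^*\le\eta_\ell\|s\|_H^2/(2r_\ell)$ for all $v$ and $s$.*

**Proof.** Part (a) follows by differentiation. For the other parts, choose coordinates in which $H=I$ and $a=0$. The last term of (2) is $r_\ell|e|\,b(v/r_\ell)$, where $b(x)=(\hat e\cdot x)\max\{0,1-|x|^2\}^4$ and $\hat e$ is a unit vector. The function $b$ has three continuous derivatives.

Along any unit direction, the first three derivatives of the second factor of $b$ are at most $8$, $56$ and $336$ in magnitude. So the second and third directional derivatives of $b$ are at most $72$ and $504$. A symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence the last term of (2) has second derivative of norm at most $\kappa\delta_\ell/r_\ell=\eta_\ell$, and third derivative of norm at most $\eta_\ell/r_\ell$. These bounds give (b) and (c). ■

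### Optimality Conditions

For a nonleaf $X$ with children $Y$, write

$$\bar u=(u_Y)_Y,\quad p=(\nabla\Phi_Y(u_Y))_Y,\quad Q=\mathrm{diag}(\nabla^2\Phi_Y(u_Y)),\quad \bar H=\mathrm{diag}(H_Y).$$

A leaf is *good* if $(g,H)$ is an estimate at its anchor and $\|e\|_H^*\le\delta_0$. A cluster $X$ on level $\ell\ge1$ is *good* if:

(i) every child $Y$ is good and satisfies $\|u_Y-a_Y\|_{H_Y}<r_{\ell-1}$;

(ii) $\bar u\in V_X$ and $\pi\bar u=a_X$;

(iii) $g_X$ and $H_X$, together with $J$ and $m$, are obtained from $(p,Q)$ by elimination; and

(iv) $\|m\|_Q\le\delta_\ell$ and $\|e_X\|^*_{H_X}\le\delta_\ell$.

These conditions do not involve $u_X$. A parent can therefore move the current point of a good child without visiting anything below that child. For a good cluster, Lemma 5(b) gives

$$(1-\eta_{\ell-1})\bar H\preceq Q\preceq(1+\eta_{\ell-1})\bar H. \tag{3}$$

**Theorem 1.** *Suppose the root is good and has anchor $\tau$. Then $\tau>0$ and:*

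*(a) $\tau^2H_{\rm root}\le2(d+1)n$;*

*(b) one pass down the hierarchy yields a feasible solution of (1) with cost at most $z^*+2(d+1)n/\tau$.*

**Proof.** Put $\theta_{\rm root}=\tau$ and $w_{\rm root}=g_{\rm root}$. Given $\theta_X$ and $w_X$ on level $\ell\ge1$, let $\Delta=H_X^{-1}(w_X-g_X)$ and define

$$(\theta_Y)_Y=\bar u+J(\theta_X-a_X),\qquad (w_Y)_Y=p+Q(J\Delta+m). \tag{4}$$

We claim that on every level $\ell$,

$$\|\theta_X-a_X\|_{H_X}\le2r_\ell\quad\text{and}\quad\|w_X-g_X\|_{H_X}^*\le2r_\ell. \tag{5}$$

This is true at the root. Suppose it holds for $X$. By Lemma 4(a), (iv) and (3), the terms added to $\bar u$ and $p$ in (4) have size at most $3r_\ell$ in the norms $\|\cdot\|_{\bar H}$ and $\|\cdot\|^*_{\bar H}$, respectively. By (i), $\|u_Y-a_Y\|_{H_Y}<r_{\ell-1}$. By Lemma 5(a) and (b),

$$\|p_Y-g_Y\|^*_{H_Y}\le\delta_{\ell-1}+(1+\eta_{\ell-1})r_{\ell-1}.$$

Adding these bounds proves (5) for the children.

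Property 2 now applies at each leaf. By (ii) and Lemma 3, there is a $y$ such that $\theta_j=(A_j^Ty,\tau)$ for all $j$. In particular $\tau>0$.

Since $\pi((\theta_Y)_Y)=\theta_X$, the definition of $H_X$ and (3) give

$$\|\theta_X\|_{H_X}^2\le(1+\eta_{\ell-1})\sum_Y\|\theta_Y\|_{H_Y}^2.$$

Applying this on all levels, and then Property 2 and Lemma 1, we obtain $\tau^2H_{\rm root}\le e^{0.02}(1.01)^2(d+1)n$. This proves (a).

By (5) and Property 2, $\|w_j-\nabla\Lambda_j(\theta_j)\|^*_{\theta_j}\le1/2$. Property 1(c) shows that $w_j=(x_j,-h_j)\in K_j$. Thus $x_j$ lies in its cube and $C_j(x_j)\le h_j$. For any multipliers $y'$, Lemma 4(a) gives

$$\sum_Yw_Y\cdot P_Y(y',0)=w_X\cdot P_X(y',0).$$

Summing over the hierarchy and using $P_{\rm root}(y',0)=0$, we get $y'\cdot\sum_jA_jx_j=0$. So $x$ is feasible.

Finally, let $x'$ be any feasible solution, and let $w_j'=(x_j',-C_j(x_j'))$. By Lemma 1,

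$$\theta_j\cdot w_j'\le\theta_j\cdot\nabla\Lambda_j(\theta_j)+d+1\le\theta_j\cdot w_j+2(d+1).$$

When we sum over $j$, the terms containing $y$ vanish. What remains is $\tau\sum_jh_j\le\tau\sum_jC_j(x_j')+2(d+1)n$, which proves (b). ■

## 5. THE GENERIC ALGORITHM

By Theorem 1, it suffices to keep the root good while raising its anchor to $2(d+1)/\varepsilon$. The algorithm in Figure 2 does this for any hierarchy.

To initialize, set $u_X=a_X=P_X(0,\tau_0)$ and $e_X=0$ for all $X$. Give the leaves the estimates of Lemma 2(a), and perform elimination from the bottom up. By induction, $g_X$ is the linear function $-|X|\tau/\tau_0$, where $|X|$ is the number of blocks in $X$. So $p$ vanishes on $N_X$ and $m=0$. Every cluster is therefore good.

```
algorithm linked-convex;
begin
    initialize all clusters;
    while a_root < 2(d+1)/ε do
    begin
        u_root := a_root + r_L / sqrt(H_root);
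        refresh(root);
    end;
    return the solution x given by (4);
end;

procedure refresh(X);                  {X is on level ℓ}
begin
    Δ := u_X − a_X;   ĝ := g_X + H_X Δ;
    if X is a leaf then
        replace (g_X, H_X) by an estimate at u_X
    else begin
        s := JΔ + m;
        for each child Y of X do
        begin
            u_Y := u_Y + s_Y;
            if the H_Y-norm of u_Y − a_Y is at least r_(ℓ−1)
                then refresh(Y);
        end;
        recompute p and Q, and obtain g_X, H_X, J, m by elimination;
    end;
    a_X := u_X;   e_X := ĝ − g_X;
end;
```

**Figure 2.** The generic algorithm.

**Lemma 6.** *Suppose refresh(X) is called on a good cluster of level $\ell$ with $r_\ell\le\|\Delta\|_{H_X}\le2r_\ell$. Then all recursive calls satisfy the same hypothesis, $X$ is good afterwards, and $\nabla\Phi_X(u_X)$ is unchanged. If $\ell\ge1$, then, in the norms in force before the call,*

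$$\|s\|_{\bar H}\le(1+\eta_{\ell-1})\|\Delta\|_{H_X}. \tag{6}$$

**Proof.** Primes denote values after the call. We use induction on $\ell$, and prove in addition that

$$H_X'\succeq\gamma_\ell H_X,\qquad\text{where }\gamma_\ell=0.9\prod_{i<\ell}(1-2\eta_i)>\tfrac12.$$

Since $\|\Delta\|_{H_X}\ge r_\ell$, the old gradient at $u_X$ is $\hat g$. The new gradient is $g_X'+e_X'$, which is also $\hat g$.

Let $X$ be a leaf with anchor $a$ and current point $u$. By Property 2, the old estimate is a valid input to Lemma 2(b), and $H'\succeq0.9H$. Write

$$e'=[g-\nabla\Lambda(a)]+[H-\nabla^2\Lambda(a)]\Delta+[\nabla\Lambda(a)+\nabla^2\Lambda(a)\Delta-\nabla\Lambda(u)]+[\nabla\Lambda(u)-g'].$$

Properties 1(b) and 2 give $\|e'\|^*_{H'}\le1.01(\zeta+3\zeta r_0+10r_0^2+\zeta)\le\delta_0$. So the leaf remains good.

Now let $\ell\ge1$, and put $\eta=\eta_{\ell-1}$. We have $\|m\|_Q\le\delta_\ell\le\eta\|\Delta\|_{H_X}$. By Lemma 4(a) and (3),

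$$\|s\|_{\bar H}^2\le\frac{1+\eta^2}{1-\eta}\|\Delta\|_{H_X}^2\le(1+\eta)^2\|\Delta\|_{H_X}^2.$$

This is (6). It implies $\|s\|_{\bar H}\le3r_\ell\le r_{\ell-1}$. So each child is moved to within $2r_{\ell-1}$ of its anchor, and the induction hypothesis applies to every child that is refreshed. Condition (i) is thereby restored. Condition (ii) holds because $s\in V_X$ and $\pi s=\Delta$, and (iii) holds by construction.

Each child is refreshed at most once during the call. Hence

$$Q'\succeq(1-\eta)\gamma_{\ell-1}\bar H\succeq\bar H/4 .$$

Together with (3), the first inequality gives $Q'\succeq\gamma_\ell Q$, and so $H_X'\succeq\gamma_\ell H_X$.

It remains to verify (iv). Refreshing a child does not change its gradient at its current point. We can therefore compute $p'$ from the *old* models: $p_Y'=\nabla\Phi_Y(u_Y+s_Y)$. By Lemma 5(c),

$$\|p'-p-Qs\|_{\bar H}^*\le\frac{\eta\|s\|_{\bar H}^2}{2r_{\ell-1}}\le\frac{9\eta r_\ell^2}{2r_{\ell-1}}=\frac{\delta_\ell}2 .$$

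By Lemma 4(a), $(p+Qs)\cdot v=\hat g\cdot\pi v$ on $V_X$. Also $\|v\|_{\bar H}\le2\|v\|_{Q'}$. Thus

$$|p'\cdot v-\hat g\cdot\pi v|\le\delta_\ell\|v\|_{Q'}\quad\text{for all }v\in V_X.$$

Lemma 4(b) now gives both inequalities in (iv). ■

Every call on the root has $\|\Delta\|_{H_{\rm root}}=r_L$, so the root stays good throughout. To count the calls, let the *travel* $D_X$ be the sum of $\|\Delta\|_{H_X}$ over all calls of refresh(X). A cluster on level $\ell$ is refreshed at most $D_X/r_\ell$ times.

**Lemma 7.** *On every level, $\big(\sum_XD_X^2\big)^{1/2}=O(\sqrt n\log(1/\varepsilon))$, with a constant independent of the level and of the hierarchy.*

**Proof.** By Theorem 1(a), each call on the root multiplies its anchor by at least $1+r_L/\sqrt{2(d+1)n}$. There are thus $O(\sqrt n\log(1/\varepsilon)/r_L)$ such calls, and $D_{\rm root}=O(\sqrt n\log(1/\varepsilon))$.

Let $Y$ be a child of a cluster $X$ on level $\ell$. Between consecutive refreshes of $Y$, the matrix $H_Y$ is constant, and $u_Y-a_Y$ is the sum of the steps $s_Y$ received. Hence $D_Y\le\sum\|s_Y\|_{H_Y}$, where the sum is over the calls on $X$. The Euclidean triangle inequality and (6) give

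$$\Big(\sum_YD_Y^2\Big)^{1/2}\le\sum\|s\|_{\bar H}\le(1+\eta_{\ell-1})D_X.$$

Square this inequality and sum it over the level. The lemma follows because $\prod_\ell(1+\eta_\ell)\le e^{0.02}$. ■

Tests are made only when a leaf is refreshed. By the Cauchy–Schwarz inequality and Lemma 7, the number of leaf refreshes is at most $\sum_jD_j/r_0=O(n\log(1/\varepsilon))$. If we take $L=1$, the remaining work consists of one initial choice of bases and $O(\sqrt n\log(1/\varepsilon))$ eliminations of dimension $O(n)$. This establishes our first bound.

**Theorem 2.** *Under Assumptions 1 and 2, and for arbitrary matrices $A_j$, the generic algorithm with $L=1$ finds an ε-optimal solution of (1) using $O(n\log(1/\varepsilon))$ tests and polynomially many operations.*

## 6. AN IMPROVED ALGORITHM

The large eliminations at the root dominate the time in Theorem 2. Given a layout, we avoid them by running the same algorithm on a deeper hierarchy. We then show that the resulting bound is optimal for fixed width.

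### Choosing the Hierarchy

The construction is a version of the topology trees of Frederickson [1985].

**Lemma 8.** *Let $\beta>1$ be a constant. From a layout of width $k$ one can construct, in $O(n)$ time, a hierarchy in which every cluster has $O(1)$ children and $|\partial X|\le3k$, and level $\ell$ has $n_\ell\le n\beta^{1-\ell}$ clusters.*

**Proof.** A tree with $t\ge2$ nodes and maximum degree at most three has at most $t/2-1$ nodes of degree three. So at least $t/2$ of its edges have an end of degree at most two. Each such edge touches at most three other edges. A maximal matching among these edges therefore has size at least $t/8$. Contracting it takes $O(t)$ time, keeps all degrees at most three, and leaves at most $7t/8$ nodes.

Choose $q$ with $(8/7)^q\ge\beta$. Let $q$ rounds of contraction form one level, and stop when a single node remains. Each cluster has at most $2^q$ children, and at most three edges of the layout leave it. We have $n_\ell\le n\beta^{-\ell}$ for $\ell<L$, and $n_L\le n_{L-1}$. ■

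The *improved algorithm* is the algorithm of Figure 2 on this hierarchy, with $\beta=(2/\alpha)^{10}$.

Let $k_X=\min\{k,|X|\}$. The dimension of $E_X$ is at most $(d+1)|X|$, and for a nonleaf it is also at most $|\partial X|+1$. So all matrices used directly by refresh(X) have order $O(k_X)$. Matrices of order $t$ can be multiplied, and positive definite ones inverted, in $O(t^{2.4})$ operations (Coppersmith and Winograd [1990]). Apart from its recursive calls, refresh(X) thus takes $O(k_X^{2.4})$ time.

On level $\ell$, Hölder's inequality gives

$$\sum_X|X|^{0.8}\le n^{0.8}n_\ell^{0.2}=O(n\beta^{-\ell/5}). \tag{7}$$

Moreover $k_X^{4.8}\le k^4|X|^{0.8}$. By Lemma 7, the time spent on level $\ell$ is at most a constant times

$$\frac1{r_\ell}\sum_XD_Xk_X^{2.4}\le\frac1{r_\ell}\Big(\sum_XD_X^2\Big)^{1/2}\Big(\sum_Xk_X^{4.8}\Big)^{1/2}=O\big(\alpha^{-\ell}\beta^{-\ell/10}k^2n\log(1/\varepsilon)\big).$$

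Since $\alpha^{-\ell}\beta^{-\ell/10}=2^{-\ell}$, the sum over all levels is $O(k^2n\log(1/\varepsilon))$.

The remaining work is smaller. The sets $\partial X$ are found from the bottom up in $O(k)$ time each, by counting how many blocks of $X$ each row meets. The matrix of $\bar P_X$ has $O(k_X)$ rows and $O(k)$ nonzero columns. Rank-revealing factorization (Ibarra, Moran and Hui [1982]) gives the required bases and the matrix of $P_X$ in $O(k\,k_X^{1.4})$ operations. Initialization and the final pass take $O(k_X^{2.4})$ operations per cluster. Each of these costs is $O(k^{1.6}|X|^{0.8})$, so by (7) their total is $O(k^{1.6}n)$. This proves our main result.

**Theorem 3.** *Under Assumptions 1 and 2, and given a layout of width $k$, the improved algorithm deterministically finds an ε-optimal solution of (1) using $O(n\log(1/\varepsilon))$ tests and $O(k^2n\log(1/\varepsilon))$ time.*

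Fast matrix multiplication affects only the exponent of $k$. With Gaussian elimination, the same calculation gives $k^{2.6}$.

### A Lower Bound

Bounds of the following kind go back to Nemirovski and Yudin [1983], and Dong et al. [2022] give one for sums. We include a proof for our error measure that allows randomization.

**Theorem 4.** *Let $d_j=1$ for all $j$, let (1b) have no rows, and let $\varepsilon$ be smaller than a suitable absolute constant. Any randomized algorithm whose expected cost is at most $z^*+\varepsilon n$ on every instance makes $\Omega(n\log(1/\varepsilon))$ evaluations in expectation on some instance.*

**Proof.** Let $q=\lfloor\log_{16}(1/(2\varepsilon))\rfloor$. For each block, draw independent uniform signs $\sigma_1,\dots,\sigma_q$. Put $c_0=b_0=0$ and

$$c_i=c_{i-1}+\sigma_i4^{-i},\qquad b_i=b_{i-1}+\tfrac12\,16^{1-i},\qquad \varphi_i(x)=b_i+4^{-i}|x-c_i|.$$

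Let $I_i$ be the open interval of radius $4^{-i}$ about $c_i$. These intervals are nested, and the two choices of $I_{i+1}$ are disjoint. Direct substitution shows that $\varphi_{i+1}\le\varphi_i$ outside $I_i$, and that $\varphi_i\le b_{i+1}$ on $I_{i+1}$.

Give the block the cost $C=\max_{0\le i\le q}\varphi_i$. It is convex and nonnegative, and $C(\pm1)=1$. Its minimum is $b_q$, and outside $I_q$ it is at least $b_q+16^{-q}\ge b_q+2\varepsilon$. Outside $I_i$ it depends only on the first $i$ signs.

Answer a query at $x$ as follows. As long as the number $i$ of revealed signs of that block satisfies $i<q$ and $x\in I_i$, reveal one more sign. The revealed signs then determine $C(x)$. Each new sign stops the process with probability at least $1/2$, so a query reveals at most two signs in expectation.

Treat the output as $n$ further queries. In expectation, at least $n/2$ of its coordinates lie in their intervals $I_q$, and for those blocks all $q$ signs have been revealed. If $N$ is the number of evaluations, it follows that $2(\mathbb EN+n)\ge qn/2$. ■

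## 7. SPECIAL CASES OF THE LINKED CONVEX PROBLEM

We apply Theorem 3 to sums with shared variables, to problems with hard convex constraints, and to integer network problems. The model of computation remains that of Assumption 2.

### Sums of Convex Terms

Consider minimizing a sum of $n$ convex terms over $[-1,1]^N$, where each term depends on at most $d$ variables. Give each term its own copies of its variables, and equate the copies. This is an instance of (1), so Theorem 2 applies.

The *interaction graph* joins variables that occur in a common term. Suppose it has a tree decomposition with $O(n)$ bags of size at most $k$. Attach the terms to bags and reduce the degrees as in Section 3, and root the tree. For each variable, list its copies in preorder and equate consecutive copies.

A rooted subtree is an interval in preorder. So at most two equations of any one variable cross a given edge, and none does unless that variable lies in a bag at the edge. Each term is met by at most $2k$ equations. We thus have a layout of width $2k$.

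**Theorem 5.** *A sum of $n$ convex terms, each depending on at most $d$ variables and taking values in $[0,1]$, can be minimized over $[-1,1]^N$ to error $\varepsilon n$ with $O(n\log(1/\varepsilon))$ tests. Given a tree decomposition of the interaction graph with $O(n)$ bags of size at most $k$, the time is $O(k^2n\log(1/\varepsilon))$.*

### Convex Sets and Linear Programs

We next consider the problem of Dong, Lee and Ye [2021]:

$$\text{Minimize } c\cdot x\quad\text{subject to}\quad\sum_jA_jx_j=b,\quad x_j\in Z_j. \tag{8}$$

The matrix $A$ has full row rank, and a layout of width $k$ is given. Each $Z_j\subset\mathbb R^{d_j}$, with $d_j\le d$, is compact and convex and has an $O(1)$ membership test. We are given numbers $R$ and $\rho$ and points $o_j$ such that:

- $Z=\prod_jZ_j$ has diameter at most $R$;
- $Z_j$ contains the ball of radius $\rho$ about $o_j$; and
- $Z$ contains a ball of radius $\rho$ about some feasible point $z$, which need not be known.

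Linear programs with bounded variables are the case in which each $Z_j$ is an interval. If $c\ne0$, scale it so that $\|c\|R=1$.

Let $x^0$ be the projection of $o=(o_j)_j$ onto $\{x:Ax=b\}$. The rows that meet block $j$ or cross an edge at $j$ form bags of size at most $4k$ in a tree decomposition for $AA^T$. So sparse Cholesky factorization finds $x^0$ in $O(k^2n)$ time. Since $\|x^0-o\|\le R$, the box of half-side $2R$ about $x^0$ contains $Z$. Translating and scaling this box puts the constraints in the form (1b).

Let $\mu_j(x_j)=\inf\{t>0:x_j\in o_j+t(Z_j-o_j)\}$. Put $\sigma=\varepsilon\rho/(4R)$ and $W=(4\sqrt{dn}+1)/\sigma$, and define

$$C_j(x_j)=c_j\cdot x_j+W\max\{0,\ \mu_j(x_j)-1+\sigma\}.$$

To test whether $C_j(x_j)\le h$, compute $t=(h-c_j\cdot x_j)/W$. The answer is yes exactly when $t\ge0$ and $o_j+(x_j-o_j)/(1-\sigma+t)\in Z_j$. On the box we have $\mu_j=O(R/\rho)$, so each $C_j$ has a known range of length polynomial in $nR/(\rho\varepsilon)$. Theorem 3 therefore minimizes $\sum_jC_j$ to total error $\varepsilon/2$ in $O(k^2n\log(nR/(\rho\varepsilon)))$ time. Call the result $x$.

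Let $x^*$ solve (8), and let $\hat x=(1-\varepsilon/2)x^*+(\varepsilon/2)z$. Then $c\cdot\hat x\le c\cdot x^*+\varepsilon/2$, and $Z$ contains the ball of radius $\varepsilon\rho/2$ about $\hat x$. Hence $\mu_j(\hat x_j)\le1/(1+2\sigma)\le1-\sigma$, and $\hat x$ pays no penalty. It follows that $c\cdot x\le c\cdot x^*+\varepsilon$.

The linear cost varies by at most $4\sqrt{dn}$ over the box. So the total penalty of $x$ is less than $W\sigma$, which forces $\mu_j(x_j)<1$ for all $j$. We conclude as follows.

**Theorem 6.** *Under the assumptions stated with (8), an exactly feasible solution with cost within $\varepsilon\|c\|R$ of optimal can be found deterministically in $O(k^2n\log(nR/(\rho\varepsilon)))$ time.*

### Integer Network Problems

Let $M,U\ge1$ be integers. Call a function *admissible* if it is convex and integer-valued on a given interval of integers, has magnitude at most $M$ there, can be evaluated in $O(1)$ time, and is $+\infty$ elsewhere.

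The *difference problem* is to minimize a sum of $n$ admissible terms of the forms $C_j(x_j)$ and $C_{ij}(x_i-x_j)$ over integers with $|x_j|\le U$. Its graph has an edge for each difference term. The *flow problem* is to find an integer flow of minimum cost in a network with $n$ arcs and admissible arc costs, where the integer supplies and the flow bounds have magnitude at most $U$.

In either problem, we may assume that all intervals lie in $[-2U,2U]$. Interpolate each function linearly on its interval, and continue it outward with slopes $\pm W$, where $W=2nM+1$. The extended functions are convex and are integer-valued at integers. An integer solution that leaves an interval costs more than $nM$, and hence more than any feasible solution. So it suffices to solve the extended integer problem.

For the difference problem, Theorem 5 gives a real vector $x$ with total error at most $1/2$ in $O(k^2n\log(nMU))$ time. We round it by the standard threshold scheme (see Murota [2003]). For $t$ uniform in $[0,1)$, let $x_j(t)=\lfloor x_j+t\rfloor$. Each variable and each difference is rounded to its floor or its ceiling, and its mean is preserved. The mean cost of $x(t)$ therefore equals the cost of $x$. The best $x(t)$ has integer cost within $1/2$ of the integer optimum, so it is optimal. We find it in $O(n\log n)$ time by sorting the fractional parts, since each term changes at most twice as $t$ increases.

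For the flow problem, add a new node with an arc to every original node. Give this arc the one-point interval consisting of that node's supply and cost zero, and extend its cost in the same way. Flows become circulations, and the conservation equations at the original nodes have the form (1b). A tree decomposition of the network gives a layout as in Section 3. Theorem 3 then yields a fractional circulation with total error at most $1/2$.

For linear costs, a circulation can be rounded in $O(n\log n)$ time to an integer circulation of no greater cost, with every arc flow going to its floor or its ceiling (Kang and Payor [2015]). Our costs are linear between these two values, so the rounded circulation is optimal. We have obtained the following.

**Theorem 7.** *Given a tree decomposition of the graph with $O(n)$ bags of size at most $k$, the difference problem and the flow problem with admissible costs can be solved exactly, or shown to be infeasible, in $O(k^2n\log(nMU))$ deterministic time.*

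We do not know whether the dependence on $M$ can be removed, as it can for chain constraints.

## REFERENCES

Ahuja, R. K., D. S. Hochbaum, and J. B. Orlin. 2003. Solving the convex cost integer dual network flow problem. *Management Science* **49**, 950-964.

Ahuja, R. K., and J. B. Orlin. 1998. Solving the convex ordered set problem with applications to isotone regression. Working Paper 3988, Sloan School of Management, MIT.

Bubeck, S., and R. Eldan. 2015. The entropic barrier: a simple and optimal universal self-concordant barrier. *Conference on Learning Theory*. arXiv:1412.1587.

Cohen, M. B., Y. T. Lee, and Z. Song. 2019. Solving linear programs in the current matrix multiplication time. *ACM Symposium on Theory of Computing*.

Coppersmith, D., and S. Winograd. 1990. Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation* **9**, 251-280.

Dong, S., G. Goranci, L. Li, S. Sachdeva, and G. Ye. 2024. Fast algorithms for separable linear programs. *ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2310.16351.

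Dong, S., H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Dong, S., Y. T. Lee, and G. Ye. 2021. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. arXiv:2011.05365.

Dong, S., and G. Ye. 2023. Faster min-cost flow and approximate tree decomposition on bounded treewidth graphs. arXiv:2308.14727.

Firat, M., and G. J. Woeginger. 2011. Analysis of the dial-a-ride problem of Hunsaker and Savelsbergh. *Operations Research Letters* **39**, 32-35.

Fradelizi, M., M. Madiman, and L. Wang. 2016. Optimal concentration of information content for log-concave densities. *High Dimensional Probability VII*, Birkhäuser.

Frederickson, G. N. 1985. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing* **14**, 781-798.

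Gu, Y., and Z. Song. 2022. A faster small treewidth SDP solver. arXiv:2211.06033.

Ibarra, O. H., S. Moran, and R. Hui. 1982. A generalization of the fast LUP matrix decomposition algorithm and applications. *Journal of Algorithms* **3**, 45-56.

Kalai, A. T., and S. Vempala. 2006. Simulated annealing for convex optimization. *Mathematics of Operations Research* **31**, 253-266.

Kang, D., and J. Payor. 2015. Flow rounding. arXiv:1507.08139.

Karmarkar, N. 1984. A new polynomial-time algorithm for linear programming. *Combinatorica* **4**, 373-395.

Kolmogorov, V., T. Pock, and M. Rolinek. 2016. Total variation on a tree. *SIAM Journal on Imaging Sciences* **9**, 605-636.

Lipton, R. J., D. J. Rose, and R. E. Tarjan. 1979. Generalized nested dissection. *SIAM Journal on Numerical Analysis* **16**, 346-358.

Lovász, L., and S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* **30**, 307-358.

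Murota, K. 2003. *Discrete Convex Analysis*. SIAM, Philadelphia.

Nash, S. G. 2000. A multigrid approach to discretized optimization problems. *Optimization Methods and Software* **14**, 99-116.

Nemirovski, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* **34**, 335-343.

Vidal, T., T. G. Crainic, M. Gendreau, and C. Prins. 2015. Timing problems and algorithms: time decisions for sequences of activities. *Networks* **65**, 102-128.

## APPENDIX

**Proof of Lemma 2.** (a) At $\theta=(0,\tau)$, multiply the last coordinate of $w$ by $\tau$. The resulting random vector is $(z,-\tau C(z)-E)$. Here $z$ has density proportional to $e^{-\tau C(z)}$ on the cube, and $E$ is an independent exponential variable with mean one. Since $0\le C\le1$, the mean and covariance of this vector differ by $O(\tau)$ from $(0,-1)$ and $\mathrm{diag}(\frac13,\dots,\frac13,1)$, uniformly in $C$. The definition of an estimate is invariant under linear changes of coordinates. So any sufficiently small constant $\tau_0$ will do.

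(b) Factor $\hat H=GG^T$, and write $w=\hat g+Gv$. The density $f$ of $v$ is log-concave. Its mean has norm at most one, and its covariance lies between $I/2$ and $2I$. It suffices to approximate its moments of degree at most two to a small constant absolute error.

An isotropic log-concave density has its supremum and its fourth moment bounded in terms of the dimension alone (Lovász and Vempala [2007], Section 5). The same is therefore true of $f$. Consequently, we can choose a cube of constant size outside which the contribution to these moments is as small as required.

Divide this cube into cells of side $h$, and let $\bar f$ take on each cell the value of $f$ at its center. For every $t>0$, the set $\{f>t\}$ is convex. Within the cube it differs from $\{\bar f>t\}$ only in cells that meet its boundary. These cells have total volume $O(h)$, uniformly over all convex sets. Integrating over $0<t\le\sup f$ gives $\int|f-\bar f|=O(h)$ on the cube. Thus, for a small constant $h$, the sums over the cell centers approximate the moments of degrees zero, one and two as closely as required.

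There are $O(1)$ cell centers. Up to a common factor, the value of $f$ at a center is $e^{\theta\cdot w}$ if $w\in K$ and zero otherwise. Deciding which case holds takes at most one test. The common factor cancels when we divide by the sum of degree zero. After subtracting the largest exponent among the centers in $K$, we need the exponentials only to constant absolute accuracy, and this takes $O(1)$ operations. ■
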